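\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage[capitalize]{cleveref}
\DeclareMathOperator{\sign}{sign}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{\vspace{-0.5in}Sizing the Storage of Nonlinear Systems under an Integral Constraint:\\ Sharp Low-Gain Rates for Linear Pre-Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-0.6in}

\begin{abstract}
In a hybrid energy system, feedforward combined with an integrator of small gain $\lambda$ returns the storage element to its initial charge after a step in the load. We ask how large that element must be when the load varies arbitrarily within fixed bounds. For a stable linear source, the required size stays bounded as $\lambda\to0$. We consider smooth SISO nonlinear sources that have unit DC gain and exponentially stable equilibria and that start at rest. To each we assign an index $k\in\{2,3,\dots,\infty\}$, which equals $2$ unless an explicit function vanishes on the whole load range. If $k$ is finite, plain feedforward needs storage of order at least $1/\lambda$, and the least storage attainable with a stable linear time-invariant pre-filter has exact order $\lambda^{-1/(k+1)}$. A pre-filter that uses no further knowledge of the source achieves $O(\lambda^{-1/3})$ in all cases and preserves the integral constraint. No pre-filter common to all these sources has a better exponent, even if it is nonlinear and knows the future load. For analytic sources with global stability properties, the storage stays bounded exactly when the source obeys a conservation law.
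\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}

When a power source with output $y$ follows a load $r$, a storage element supplies the difference $e=r-y$. Restoring the charge after a load change amounts to the integral constraint $\int_0^\infty e\,dt=0$. Salih and Das \cite{salih} enforce this constraint for linear sources by feedforward and integral action. Aalipour and Das \cite{aalipour} extend the method to nonlinear sources. Their design needs little information about the source, but stability is guaranteed only for a small integrator gain $\lambda$. In their second order example the guaranteed range is $\lambda<0.0017$. They mention pre-filters as a possible alternative and do not pursue them.

Stability of nonlinear plants under low-gain integral control is established in \cite{desoer,weiss,simpson}, and \cite{simpson} also treats $\mathcal L_2$ performance. Low-pass filtering of the load is widely used to share power between slow and fast devices, see for instance \cite{rajput}. To our knowledge, the worst-case peak of $\int_0^te\,d\tau$ for a nonlinear source, and the extent to which a filter can reduce it, have not been determined.

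The mechanism that governs this peak is familiar from periodic control \cite{bittanti}: an oscillating input can shift the mean output of a nonlinear system. The shift is now often called the gain of entrainment. It is analyzed for bilinear systems in \cite{katz}, and for nonlinear output maps and cascades in \cite{massas1,massas2}. We compute it by the classical slow-input expansion of singular perturbation theory \cite{kokotovic}. The quadratic term of the shift is analogous to the friction term of \cite{sivak}. We also use the standard idea that a supply rate with zero integral over all cycles is the derivative of a state function, see \cite{schaft}.

In this paper, we ask what it costs in storage to choose $\lambda$ small, when the load is an arbitrary bounded signal and the system starts at rest. For a smooth plant with unit DC gain and exponentially stable equilibria, let $k$ be the first power of the frequency at which slow periodic inputs shift the mean output. The main result, \cref{thm:main}, shows that for finite $k$ the least storage over all stable linear time-invariant pre-filters has order $\lambda^{-1/(k+1)}$. The lower bound holds for each individual plant, even if the filter is designed from an exact model. Any such filter that is not retuned with $\lambda$, including plain feedforward, needs storage of order at least $1/\lambda$. For the two examples of \cite{aalipour}, one of which is not exponentially stable and is treated separately, the optimal orders are $\lambda^{-3/4}$ and $\lambda^{-1/4}$.

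\Cref{sec:problem} defines the storage requirement and proves a general lower bound. First order plants are treated in \cref{sec:first}, which also contains a lower bound for nonlinear pre-filters. \Cref{sec:high} treats plants of any order, characterizes bounded storage for globally stable analytic plants, and ends with an example.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem Definition and a Lower Bound on Storage}\label{sec:problem}

We consider the plant
\begin{equation}\label{eq:plant}
\dot x=f(x,u),\quad y=h(x),\quad x(0)=0,
\end{equation}
where $x\in\mathbb R^n$ and $u,y\in\mathbb R$. The functions $f$ and $h$ are locally Lipschitz and vanish at the origin. All signals are deviations from a nominal operating point, and the input is scaled so that the DC gain is one. Fix $\rho>0$. A \emph{load} is a Borel function $r:\mathbb R\to[-\rho,\rho]$ that vanishes for $t<0$. The compensation is
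\begin{equation}\label{eq:comp}
u=Fr+\lambda e_r,\quad e_r(t)=\int_0^te(\tau)\,d\tau,\quad e=r-y .
\end{equation}
A \emph{linear pre-filter} is a convolution $(Fr)(t)=\int r(t-\tau)F(d\tau)$ with a finite signed measure on $[0,\infty)$ of total mass one. Its transfer function is $\hat F$. This covers every stable proper rational filter with unit DC gain, with or without delays. The compensation of \cite{aalipour} is $F=1$.

Let $A_a=\int_0^\infty\max(-e,0)\,dt$ and $A_b=\int_0^\infty\max(e,0)\,dt$. For an eventually constant load, the integral constraint is $e_r(t)\to0$. When the areas are finite, it reads $A_a=A_b$. Since $e_r(t)$ is the net energy drawn up to time $t$, we define the \emph{storage requirement} and its optimal value by
\begin{equation*}
S(\lambda,F)=\sup_{r}\,\sup_{t\ge0}|e_r(t)|,\qquad S^*(\lambda)=\inf_{F\ \text{linear}}S(\lambda,F).
\end{equation*}
We set $S=\infty$ if some solution has a finite escape time.

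Below, $\|\cdot\|$ is the supremum norm. The limit of $t^{-1}\int_0^tg\,d\tau$ as $t\to\infty$ is denoted by $\av g$, and the upper and lower limits are called the upper and lower means. Positive constants $c,C$ may depend on the plant and on $\rho$, but not on $\lambda$ or on the load. The relation $\asymp$ means that a ratio lies between two such constants for all small $\lambda$.

The upper bounds use the filters
\begin{equation}\label{eq:filter}
\hat F(s)=(1+s/\eps)^{-m}.
\end{equation}
Here $v=Fr$ is the last state of the chain $\dot v_j=\eps(v_{j-1}-v_j)$, $1\le j\le m$, with $v_0=r$. As $|v_j|\le\rho$ and $q(t):=\int_0^t(r-v)\,d\tau=\eps^{-1}\sum_{j=1}^mv_j(t)$, we have
\begin{equation}\label{eq:filterbounds}
|v^{(j)}|\le\rho(2\eps)^j\ \ (0\le j\le m),\qquad v^{(j)}(0)=0\ \ (j<m),\qquad |q|\le m\rho/\eps .
\end{equation}
From \cref{eq:comp},
\begin{equation}\label{eq:balance}
e=\dot e_r=-\lambda e_r+(r-v)+(u-y).
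\end{equation}
Suppose that $u-y=\dot G+d$ on $[0,t_1)$ with $G(0)=0$. Variation of constants and an integration by parts then give, on that interval,
\begin{equation}\label{eq:upper}
\|e_r\|\le2\|q+G\|+\|d\|/\lambda .
\end{equation}
The same holds for $F=1$, with $q=0$.

The lower bounds use slow periodic loads that are switched on gradually. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $\mathcal T_M$ be the space of real trigonometric polynomials of degree at most $M$. For $w\in\mathcal T_M$ and $\omega>0$, we call $u$ a \emph{$(w,\omega,E)$-input} if, for some $\eta\in(0,\omega]$,
\begin{equation*}
|u(t)-\chi(\eta t)w(\omega t)|\le E\quad\text{for all }t\ge0 .
\end{equation*}

\begin{definition}\label{def:drift}
The plant has a \emph{drift of order} $p>0$ if there are $M\ge1$, $\delta>0$ and $w_0\in\mathcal T_M$ with $\|w_0\|<\rho$ such that the following hold.
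\begin{itemize}
\item[(D1)] The quantity $\limsup_{t\to\infty}|y(t)-w(\omega t)|$ tends to zero as $(\omega,E)\to0$, uniformly over all $(w,\omega,E)$-inputs with $w\in\mathcal T_M$ and $\|w\|\le\rho$.
\item[(D2)] If $w\in\mathcal T_M$, $\|w-w_0\|\le\delta$, $\omega\le\delta$ and $E\le\delta\omega^p$, then no $(w,\omega,E)$-input produces $\av y=\av w$.
\end{itemize}
\end{definition}

Both conditions concern the open-loop plant. They constrain every linear pre-filter, as the next lemma shows.

\begin{lemma}\label{lem:lower}
Let the plant have a drift of order $p$. Then $S^*(\lambda)\ge c\lambda^{-1/(p+1)}$ for small $\lambda$. Moreover, for each fixed linear pre-filter $F$ there is $c_F>0$ such that $S(\lambda,F)\ge c_F/\lambda$ for small $\lambda$.
\end{lemma}

\begin{proof}
Suppose that $S=S(\lambda,F)<\infty$, and put $\bar S=S+1$ and $E=\lambda\bar S$. For $w\in\mathcal T_M$, obtain $F_\omega w\in\mathcal T_M$ by multiplying the $\ell$th Fourier coefficient by $\hat F(i\ell\omega)$. If $\|w\|\le\rho$, then $r(t)=\chi(\eta t)w(\omega t)$ is a load, and
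\begin{equation*}
\bigl|(Fr)(t)-\chi(\eta t)(F_\omega w)(\omega t)\bigr|\le\rho\int\min\{1,\eta\tau\|\chi'\|\}\,|F|(d\tau).
\end{equation*}
By dominated convergence, we can choose $\eta\le\omega$ so that the right side is at most $\lambda$. The closed-loop input is then an $(F_\omega w,\omega,E)$-input. Since $e_r$ is bounded, $\av y=\av w=\av{F_\omega w}$. Taking $w=w_0$ and using (D2), we obtain
\begin{equation}\label{eq:implication}
\omega\le\delta\ \text{ and }\ \|F_\omega w_0-w_0\|\le\delta\quad\Rightarrow\quad\lambda\bar S>\delta\omega^p .
\end{equation}
For fixed $F$, the function $\hat F(i\omega)$ is continuous and $\hat F(0)=1$. So \cref{eq:implication} applies with an $\omega$ that is independent of $\lambda$, which proves the second claim.

For the first claim, let $\gamma\in(0,\delta]$, put $\omega=\gamma/\bar S$, and suppose that $E\le\gamma$. For $1\le\ell\le M$, let
\begin{equation*}
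b=\hat F(i\ell\omega),\qquad a=\rho/\max\{1,|b|\},\qquad w(\theta)=a\cos\ell\theta .
\end{equation*}
Both $w$ and $F_\omega w$ are bounded by $\rho$. By (D1), the error under the corresponding load satisfies
\begin{equation*}
\bigl|e(t)-\mathrm{Re}\{a(1-b)\exp(i\ell\omega t)\}\bigr|\le\vartheta(\gamma)\quad\text{for large }t,
\end{equation*}
where $\vartheta$ does not depend on $F$ or $\lambda$, and $\vartheta(\gamma)\to0$ as $\gamma\to0$. The integral of $e$ over any interval is at most $2S$. Integrating over a half period on which the sinusoid is nonnegative gives
\begin{equation*}
\frac{2\rho\,|1-b|}{\max\{1,|b|\}}\le2\ell\omega S+\pi\vartheta(\gamma)\le2M\gamma+\pi\vartheta(\gamma).
\end{equation*}
Thus $b\to1$ uniformly as $\gamma\to0$. We can therefore fix $\gamma$, independently of $F$ and $\lambda$, so that $E\le\gamma$ implies $\|F_\omega w_0-w_0\|\le\delta$. By \cref{eq:implication}, either $\lambda\bar S>\gamma$ or $\lambda\bar S^{p+1}>\delta\gamma^p$. As $\bar S\ge1$, both cases give $\bar S^{p+1}\ge c/\lambda$.
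\end{proof}

The feedback entered this proof only through $|u-Fr|\le\lambda\|e_r\|$. The lemma therefore also covers nonlinear and dynamic feedback laws that obey this bound.

\subsection{Example}

The following informal calculation explains the exponent. Consider
\begin{equation*}
\dot x_1=u-x_1,\quad\dot x_2=x_1-x_2,\quad y=x_2+(x_1-x_2)^2 .
\end{equation*}
The DC gain is one, yet $u=\rho\sin\omega t$ gives $\av y=\rho^2\omega^2/[2(1+\omega^2)^2]$. The integrator can cancel this shift only by holding an offset of order $\omega^2/\lambda$ in $e_r$. A filter of bandwidth $\eps$ limits the offset to order $\eps^2/\lambda$, but its own lag draws energy of order $1/\eps$. The two costs balance at $\eps=\lambda^{1/3}$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Storage Analysis: First Order Nonlinear Systems}\label{sec:first}

We begin with a family whose equilibria are asymptotically but not exponentially stable. It contains the plant $\dot x=-20(x-u)^3$ of \cite[Section 2.1]{aalipour}, for which the exponent below is $3/4$.

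\begin{theorem}\label{thm:power}
Let $\dot x=g(u-x)$ and $y=x$, where $g(z)=\kappa|z|^\nu\sign z$, $\kappa>0$ and $\nu>1$. Then
\begin{equation*}
S^*(\lambda)\asymp\lambda^{-\nu/(\nu+1)},
\end{equation*}
while $S(\lambda,F)\ge c_F/\lambda$ for each fixed linear $F$ and small $\lambda$. The optimal order is attained by \cref{eq:filter} with $m=1$ and $\eps=\lambda^{\nu/(\nu+1)}$. With this filter and small $\lambda$, every eventually constant load gives $e\to0$ and $e_r\to0$.
\end{theorem}

\begin{proof}
Let $p=1/\nu$ and $\psi=g^{-1}$, so that $|\psi(a)-\psi(b)|\le C|a-b|^p$ and $\lambda=\eps^{p+1}$. For a Lipschitz input with $u(0)=0$, the variable $z=u-x$ obeys $\dot z=\dot u-g(z)$ and $z(0)=0$. Hence
\begin{equation}\label{eq:zbound}
\|z\|\le\psi(\|\dot u\|).
\end{equation}

Consider the closed loop on the maximal interval on which $|z|\le1$ and $\lambda|e_r|\le1$. There $|e|\le2\rho+2$ by \cref{eq:balance}, so $|\dot u|=|\dot v+\lambda e|\le C\eps$ and $|z|\le C\eps^p$. \Cref{eq:upper} with $G=0$ gives $|e_r|\le C/\eps$, and so $\lambda|e_r|\le C\eps^p$. For small $\lambda$, both defining inequalities hold with a margin. The interval is thus $[0,\infty)$, and $S\le C/\eps$.

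Once the load is constant, $\dot e=-g(z)$ and $\dot z=\dot v+\lambda e-g(z)$. The function $V=\lambda e^2/2+\int_0^zg$ then satisfies $2\dot V\le\dot v^2-g(z)^2$, and $\dot v$ decays exponentially. So $g(z)$ is square integrable. Since $\dot z$ and $\ddot z$ are bounded, Barbalat's lemma \cite{khalil} gives first $z\to0$ and then $\dot z\to0$. It follows that $e\to0$, and $e_r\to0$ by \cref{eq:balance}.

By \cref{lem:lower}, it remains to find a drift of order $p$. Let $u$ be a $(w,\omega,E)$-input with $\|w\|\le\rho$, and let $\bar x$ be the response to $\bar u(t)=\chi(\eta t)w(\omega t)$. The functions $\bar x\pm E$ solve the plant equation with inputs $\bar u\pm E$. Since $g$ is increasing, comparison gives $|x-\bar x|\le E$. Also $|\bar u-\bar x|\le C\omega^p$ by \cref{eq:zbound}. This proves (D1) for every $M$.

Write $\bar u-\bar x=\omega^p\zeta(\omega t)$. Then $|\zeta|\le C$, and $\omega^p\zeta'=w'-g(\zeta)$ for large $\theta=\omega t$. Up to terms that stay bounded as the interval of integration grows,
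\begin{equation*}
\int\bigl(w'-g(\zeta)\bigr)^2d\theta=\omega^p\int\zeta'\bigl(w'-g(\zeta)\bigr)d\theta=-\omega^p\int\zeta w''\,d\theta .
\end{equation*}
The upper mean of $(w'-g(\zeta))^2$ is therefore at most $C\omega^p$. By Jensen's inequality, that of $|\zeta-\psi(w')|$ is at most $C\omega^{p^2/2}$. Consequently, $\av y=\av w$ implies
\begin{equation*}
\omega^p\bigl(|\av{\psi(w')}|-C\omega^{p^2/2}\bigr)\le E .
\end{equation*}
So (D2) holds for small $\delta$, provided that $\av{\psi(w_0')}\ne0$. For a $2\pi$-periodic triangular wave of amplitude $\rho/2$, with rise time $a$ and fall time $b\ne a$, this mean is a nonzero multiple of $a^{1-p}-b^{1-p}$. The derivatives of its Fej\'er means converge in $L^1$, so a Fej\'er mean of high degree serves as $w_0$.
\end{proof}

We next drop the linearity of the pre-filter, and ask instead that it serve two nearby plants. Let
\begin{equation*}
\Sigma_\sigma:\quad\dot x=(u-x)-\sigma\phi(u-x),\quad y=x,\qquad\phi(z)=\sqrt{1+z^2}-1,\quad0\le\sigma<1 .
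\end{equation*}
Each $\Sigma_\sigma$ has unit DC gain and is globally exponentially stable for every constant input. The plant $\Sigma_0$ is a linear lag.

\begin{theorem}\label{thm:pair}
Let $0<\sigma<1$, and let $F$ be any map from loads to bounded measurable signals. It may be nonlinear and noncausal, and may depend on $\lambda$. If $S>0$ bounds the storage requirement of \cref{eq:comp} for both $\Sigma_0$ and $\Sigma_\sigma$, then
\begin{equation*}
2\lambda S\ge\sigma\,\phi\Bigl(\frac{\rho^2}{32S}\Bigr).
\end{equation*}
In particular, $S\ge c\lambda^{-1/3}$ for $\lambda\le1$, where $c$ depends only on $\sigma$ and $\rho$.
\end{theorem}

\begin{proof}
Apply $r=\rho\sin\omega t$, $t\ge0$, with $\omega=\rho/(4S)$. In both loops the input and the state are bounded, and the state has mean zero. The input of $\Sigma_0$ thus has mean zero, and the two inputs differ by at most $2\lambda S$.

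From now on, all signals refer to $\Sigma_\sigma$, and $z=u-x$. Since $\sigma\phi(z)=u-x-\dot x$, the upper mean of $\sigma\phi(z)$ is at most $2\lambda S$. Using $x=r-\dot e_r$ and integrating by parts twice, we have, up to bounded terms,
\begin{equation*}
\int_0^t\dot x\cos\omega\tau\,d\tau=\omega\int_0^t\bigl(r\sin\omega\tau+\omega e_r\cos\omega\tau\bigr)d\tau .
\end{equation*}
The lower mean of $|\dot x|$ is therefore at least $\omega(\rho/2-\omega S)=\rho^2/(16S)$. As $|\dot x|\le2|z|$ and $\phi$ is even and convex, Jensen's inequality gives the first claim. The second follows from $\phi(a)\ge\frac13\min\{a,a^2\}$ for $a\ge0$.
\end{proof}

\subsection{First Order Affine Systems}\label{sec:affine}

The affine plants of \cite[Section 3.1]{aalipour} behave differently. If $\dot x=g(x)(u-x)$ and $y=x$, with $g>0$, then
\begin{equation*}
u-y=\frac{d}{dt}W(x),\qquad W(x)=\int_0^x\frac{d\xi}{g(\xi)} .
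\end{equation*}
Take $F=1$ and $K=2\max_{|x|\le\rho+1}|W(x)|$. As long as $\lambda|e_r|\le1$, we have $|x|\le\rho+1$, and \cref{eq:upper} with $G=W(x)$ gives $|e_r|\le K$. Hence $S(\lambda,1)\le K$ for all $\lambda<1/K$. \Cref{thm:analytic} will show that, among globally stable analytic plants, bounded storage always comes from such a conservation law.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Extension to Higher Order Systems}\label{sec:high}

We now consider \cref{eq:plant} with arbitrary $n$. The following assumption is in force throughout this section. It only involves a neighborhood of the equilibria.

\begin{assumption}\label{ass}
There is a $C^\infty$ curve $u\mapsto x_u$, $u\in\mathbb R$, with $x_0=0$, $f(x_u,u)=0$ and $h(x_u)=u$. The functions $f$ and $h$ are $C^\infty$ near the points $(x_u,u)$ and $x_u$, respectively, and $A(u)=f_x(x_u,u)$ is Hurwitz.
\end{assumption}

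For a slow input $u=w(\omega t)$, the plant equation in the variable $\theta=\omega t$ is
\begin{equation}\label{eq:slow}
\omega X'=f(X,w).
\end{equation}
It has a unique formal solution $X=\sum_{j\ge0}\omega^jX_j$ with $X_0=x_w$. Indeed, comparing powers of $\omega$ gives
\begin{equation}\label{eq:recursion}
A(w)X_j=X_{j-1}'-R_j,
\end{equation}
where $R_j$ is the coefficient of $\omega^j$ in the Taylor expansion of $f(X_0+\dots+\omega^{j-1}X_{j-1},w)$. Write $h(X)=w+\sum_{j\ge1}\omega^jY_j$. By induction, $X_j$ and $Y_j$ are polynomials in $w',\dots,w^{(j)}$ whose coefficients are smooth functions of $w$. Every monomial in them has weight $j$, where $w^{(i)}$ is given weight $i$. We write $Y_j[w]=Y_j(w;w',\dots,w^{(j)})$, and similarly $X_j[w]$. For periodic $w$, let
\begin{equation*}
J_j(w)=\av{Y_j[w]} .
\end{equation*}

\begin{definition}
The \emph{index} $k$ of the plant is the least $j$ such that $J_j(w)\ne0$ for some smooth $2\pi$-periodic $w$ with $\|w\|\le\rho$. If there is no such $j$, then $k=\infty$.
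\end{definition}

Since $Y_1$ is a function of $w$ multiplied by $w'$, its mean vanishes. Thus $k\ge2$. By rescaling and smoothing, $J_j(w)=0$ for $j<k$ and every periodic $C^j$ function with $\|w\|\le\rho$, whatever its period.

The next lemma justifies the expansion. It allows both a small error in the input and a small error in its rate.

\begin{lemma}\label{lem:expansion}
For each integer $N\ge0$ and each $B>0$, there are $\eps_0,C>0$ with the following property. Let $\eps,\mu\in[0,\eps_0]$. On an interval $[0,t_1)$, let $u$ be measurable, let $\bar u$ and $v^{(N)}$ be Lipschitz, and let
\begin{equation*}
|\bar u|\le\rho+1,\quad|u-\bar u|\le\mu,\quad|\dot{\bar u}-\dot v|\le\mu,\quad|v^{(j)}|\le B\eps^j\ \ (1\le j\le N+1).
\end{equation*}
Suppose that $\bar u(0)=0$ and $v^{(j)}(0)=0$ for $1\le j\le N$. Then the solution of \cref{eq:plant} exists and is bounded on $[0,t_1)$, and
\begin{equation*}
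\Bigl|y-\bar u-\sum_{j=1}^NY_j(\bar u;\dot v,\dots,v^{(j)})\Bigr|\le C(\eps^{N+1}+\mu).
\end{equation*}
If $u=\bar u$, then also $\int_0^t|y-u|\,d\tau\le C\int_0^t|\dot u|\,d\tau$.
\end{lemma}

\begin{proof}
Let $Z=\sum_{j=0}^NX_j(\bar u;\dot v,\dots,v^{(j)})$, so that $Z(0)=0$ and $Z=x_{\bar u}+O(\eps)$. Replacing $\dot{\bar u}$ by $\dot v$ in the expression for $\dot Z$ changes it by $O(\mu)$. \Cref{eq:recursion} is an identity in the independent variables $w,w',w'',\dots$. After the replacement, it therefore cancels all terms of weight at most $N$ in $\dot Z-f(Z,\bar u)$. Hence $\dot Z=f(Z,\bar u)+O(\eps^{N+1}+\mu)$. While $\xi=x-Z$ lies in a small fixed ball,
\begin{equation*}
\dot\xi=A(\bar u)\xi+O\bigl((\eps+|\xi|)|\xi|\bigr)+d,\qquad|d|\le C(\eps^{N+1}+\mu).
\end{equation*}
Let $P(u)$ solve $A^TP+PA=-I$, and let $V=\xi^TP(\bar u)\xi$. The derivative of $P(\bar u)$ is $O(\eps+\mu)$. If the ball and $\eps_0$ are small, then $\dot V\le-2cV+C\sqrt V\,|d|$, and so
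\begin{equation}\label{eq:iss}
|\xi(t)|\le C\int_0^t\exp(-c(t-\tau))\,|d(\tau)|\,d\tau .
\end{equation}
After a further reduction of $\eps_0$, this keeps $\xi$ inside the ball. Expanding $h(Z+\xi)$ gives the first estimate. For the second, repeat the argument with $N=0$. Then $d=-(dx_u/du)\dot u$, and it suffices to integrate \cref{eq:iss}.
\end{proof}

\begin{theorem}\label{thm:main}
Let the plant satisfy Assumption~\ref{ass} and have index $k$.
\begin{itemize}
\item[(a)] Let $m$ be an integer with $2\le m\le k$, and let $F$ be given by \cref{eq:filter} with $\eps=\lambda^{1/(m+1)}$. For small $\lambda$, we have $S(\lambda,F)\le C_m\lambda^{-1/(m+1)}$, and every eventually constant load gives $e\to0$ and $A_a=A_b<\infty$.
\item[(b)] If $k<\infty$, then
\begin{equation*}
S^*(\lambda)\asymp\lambda^{-1/(k+1)},
\end{equation*}
while $S(\lambda,F)\ge c_F/\lambda$ for each fixed linear $F$ and small $\lambda$.
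\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $v=Fr$. We first show that
\begin{equation*}
G(t)=-\sum_{j=1}^{m-1}\int_0^tY_j[v]\,d\tau
\end{equation*}
is bounded independently of $t$, $r$ and $\eps\le1$. By \cref{eq:filterbounds}, the function $w(\theta)=v(\theta/\eps)$ is bounded by $\rho$, and its derivatives up to order $m$ are bounded by a constant. With $L=\eps t$, the $j$th integral equals $\eps^{j-1}\int_0^LY_j[w]\,d\theta$. The function $\tilde w(\theta)=\chi(\theta)\chi(L-\theta)w(\theta)$ on $[0,L]$ extends to an $L$-periodic $C^{m-1}$ function bounded by $\rho$. Since $j<k$, we have $\int_0^LY_j[\tilde w]\,d\theta=0$. The integrands $Y_j[w]$ and $Y_j[\tilde w]$ are uniformly bounded and differ on a set of length at most $2$. Thus $|G|\le C$.

Consider the maximal interval on which $|y-u|\le1$ and $\lambda|e_r|\le1$. There $|u|\le\rho+1$, and $|e|\le2\rho+2$ by \cref{eq:balance}. \Cref{lem:expansion} applies with $\bar u=u$, $N=m-1$ and $\mu=(2\rho+2)\lambda$, and $\mu\le\eps^m$ for small $\lambda$. Changing the first argument of $Y_j$ from $u$ to $v$ introduces an error $O(\eps^j\lambda|e_r|)$. Therefore
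\begin{equation*}
u-y=\dot G+d,\qquad|d|\le C\eps^m+C\eps\lambda|e_r| .
\end{equation*}
By \cref{eq:filterbounds,eq:upper},
\begin{equation*}
\|e_r\|\le C/\eps+C\eps^m/\lambda+C\eps\|e_r\| .
\end{equation*}
Since $\lambda=\eps^{m+1}$, this gives $\|e_r\|\le C/\eps$ for small $\lambda$. Now $\lambda|e_r|\le C\eps^m$, $|y-u|\le C\eps$, and the state is bounded. The interval is therefore $[0,\infty)$, and the bound on $S$ follows.

Let $\|\cdot\|_1$ denote the $L^1$ norm on $[0,t]$. \Cref{eq:balance} gives $\lambda\|e_r\|_1\le\|r-v\|_1+\|u-y\|_1$, and $\|e\|_1$ is at most twice this sum. By the last part of \cref{lem:expansion},
\begin{equation*}
\|e\|_1+\lambda\|e_r\|_1\le3\|r-v\|_1+C\|\dot v\|_1+C\lambda\|e\|_1 .
\end{equation*}
For an eventually constant load, $r-v$ and $\dot v$ decay exponentially. If $C\lambda<1$, then $e$ and $e_r$ are integrable on $[0,\infty)$. So $e_r$ has a limit, the limit is zero, and $A_a=A_b<\infty$. Finally, $e$ is eventually uniformly continuous, so $e\to0$.

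(b) In view of (a) and \cref{lem:lower}, it suffices to find a drift of order $k$. Take a smooth periodic function bounded by $\rho$ on which $J_k\ne0$. Shrinking it slightly and passing to a Fej\'er mean, we obtain $w_0\in\mathcal T_M$ with $\|w_0\|<\rho$ and $J_k(w_0)\ne0$.

Let $u$ be a $(w,\omega,E)$-input with $w\in\mathcal T_M$ and $\|w\|\le\rho$. Apply \cref{lem:expansion} with $\bar u=v=\chi(\eta t)w(\omega t)$, $N=k$, $\eps=\omega$ and $\mu=E$. Since $\eta\le\omega$, the constant $B$ depends only on $M$, $k$, $\rho$ and $\chi$. For small $\omega$ and $E$, and $t\ge1/\eta$,
\begin{equation*}
y(t)=w(\omega t)+\sum_{j=1}^k\omega^jY_j[w](\omega t)+O(\omega^{k+1}+E).
\end{equation*}
This proves (D1). If $\av y=\av w$, taking means gives $\omega^k|J_k(w)|\le C(\omega^{k+1}+E)$. Under the hypotheses of (D2) this becomes $|J_k(w)|\le2C\delta$, which is false for small $\delta$ by continuity of $J_k$ on $\mathcal T_M$.
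\end{proof}

Because $k\ge2$, the pre-filter
\begin{equation}\label{eq:universal}
\hat F(s)=\bigl(1+\lambda^{-1/3}s\bigr)^{-2}
\end{equation}
achieves $S=O(\lambda^{-1/3})$ for every plant that satisfies Assumption~\ref{ass}. Only the constant and the admissible range of $\lambda$ depend on the plant. By \cref{thm:pair}, no pre-filter common to all these plants has a smaller exponent.

\subsection{Computing the Index}

Let $a(u)=A(u)^{-1}dx_u/du$ and $b(u)=h_x(x_u)A(u)^{-1}$. \Cref{eq:recursion} gives $X_1=aw'$ and $AX_2=aw''+[da/du-\frac12f_{xx}(a,a)]w'^2$. Also $Y_2=h_xX_2+\frac12h_{xx}(a,a)w'^2$. An integration by parts yields
\begin{equation*}
J_2(w)=\av{\beta(w)w'^2},\qquad\beta=\tfrac12\bigl(h_{xx}-bf_{xx}\bigr)(a,a)-\frac{db}{du}\,a,
\end{equation*}
with the derivatives of $f$ and $h$ taken at the equilibrium. Thus $k=2$, and \cref{eq:universal} has the optimal order, unless $\beta$ vanishes on all of $[-\rho,\rho]$.

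For a first order plant with $y=x$, the index is the least $j\ge2$ for which $(\partial_u^jf)(x,x)$ does not vanish identically on $[-\rho,\rho]$. To see this, note that $f_u=-f_x>0$ on the diagonal. So $\dot x=f(x,u)$ can be solved locally for $u$, with Taylor series $u-x=\sum_{i\ge1}\psi_i(x)\dot x^i$. The first $i\ge2$ with $\psi_i\not\equiv0$ on $[-\rho,\rho]$ is $i=j$. In the formal identity $w-X=\sum_i\omega^i\psi_i(X)X'^i$, the term $i=1$ is a derivative. Hence $J_i=0$ for $i<j$, and $J_j(w)=-\av{\psi_j(w)w'^j}$. This mean is nonzero when $w$ rises quickly and falls slowly within an interval on which $\psi_j\ne0$.

In particular, every finite index occurs. The plant $\dot x=z+(2k)^{-1}\tanh^kz$, where $z=u-x$, has index $k$.

\subsection{Analytic Systems}

When $k=\infty$, \cref{thm:main} shows that $S^*$ grows more slowly than every positive power of $1/\lambda$. For analytic plants with the global stability properties below, it does not grow at all.

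\begin{theorem}\label{thm:analytic}
In addition to Assumption~\ref{ass}, let $f$ and $h$ be real analytic everywhere, and let the origin be globally asymptotically stable for $u=0$. Suppose that, for each $R$, the states reachable from the origin with $|u|\le R$ form a bounded set. Then the following are equivalent.
\begin{itemize}
\item[(i)] $k=\infty$.
\item[(ii)] There is an analytic function $W$ such that $\int_0^t(u-y)\,d\tau=W(x(t))$ for all $t\ge0$ and all bounded inputs to \cref{eq:plant}.
\item[(iii)] $S(\lambda,1)$ stays bounded as $\lambda\to0$.
\item[(iv)] $S^*(\lambda)$ stays bounded as $\lambda\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
The argument of \cref{sec:affine}, applied on the reachable set for $R=\rho+1$, shows that (ii) implies (iii). Clearly (iii) implies (iv), and (iv) implies (i) by \cref{thm:main}. Assume (i). We show that small periodic inputs of \emph{any} frequency produce no mean shift, and then continue analytically in the input.

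Let $A=A(0)$ and $\tilde f(x,u)=f(x,u)-Ax$, so that $\tilde f$ and $\tilde f_x$ vanish at the origin. For a bounded measurable $2\pi$-periodic $w$, the $2\pi$-periodic solutions of \cref{eq:slow} are the fixed points of
\begin{equation*}
X\mapsto\int_0^\infty\exp(At)\,\tilde f(X,w)(\,\cdot-\omega t)\,dt .
\end{equation*}
Extend $f$ and $h$ holomorphically near the origin. There are $a_0>0$ and a small ball in the supremum norm, both independent of $\omega>0$, such that this map is a contraction of the ball for every complex $w$ with $\|w\|<a_0$. Let $D(w,\omega)=\av{h(X)-w}$, where $X$ is the fixed point.

Let $w$ be a real trigonometric polynomial with $\|w\|\le1$. The fixed point for the input $aw$ is holomorphic in $|a|<a_0$, say $X=\sum_{l\ge1}a^lU_l$. Each $\omega U_l'-AU_l$ is a polynomial in $w,U_1,\dots,U_{l-1}$. Solving for $U_l$ multiplies the $\ell$th harmonic by $(i\ell\omega I-A)^{-1}$. By induction, $U_l$ is a trigonometric polynomial whose coefficients are rational in $\omega$ and regular at $\omega=0$. Hence
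\begin{equation*}
D(aw,\omega)=\sum_{l\ge1}a^ld_l(\omega),\qquad d_l\text{ rational and regular at }0 .
\end{equation*}
Expanding each $U_l$ in powers of $\omega$ gives a formal series in $(a,\omega)$, without constant term, that solves $\omega X'=AX+\tilde f(X,aw)$. Such a series is unique, because $A$ is invertible and the terms of each total degree are determined by those of lower degree. The Taylor expansion in $a$ of $\sum_j\omega^jX_j[aw]$ is another such series. Therefore the coefficient of $\omega^j$ in $d_l$ equals the coefficient of $a^l$ in $J_j(aw)$, where $J_0=0$ because $h(x_u)=u$. By (i), all these coefficients vanish. Being rational, each $d_l$ is identically zero.

Thus $D(w,\omega)=0$ for all $\omega>0$ and all real trigonometric polynomials with $\|w\|<a_0$. The contraction estimate also holds in $L^1$, so $D$ is continuous in $w$ in that norm. Using Fej\'er means, we conclude that $D(w,\omega)=0$ for all real measurable $2\pi$-periodic $w$ with $\|w\|<a_0$.

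Let $\varphi_t$ be the flow for $u=0$, and define $W(x)=\int_0^\infty h(\varphi_t(x))\,dt$. The integral converges uniformly on a complex neighborhood of the origin, so $W$ is analytic there. Global attraction and the identity $W(x)=\int_0^th(\varphi_\tau(x))\,d\tau+W(\varphi_t(x))$ show that $W$ is analytic everywhere. Fix a partition of $[0,t_1]$ into $N$ intervals, and let $u$ take the values $b=(b_1,\dots,b_N)$ on them. The function
\begin{equation*}
\Delta(b)=\int_0^{t_1}(u-y)\,dt-W(x(t_1))
\end{equation*}
is defined and analytic on $\mathbb R^N$. If $\max_i|b_i|<a_0$, extend $u$ by zero to $[0,L]$ and then periodically. Let $z_L$ be the small periodic solution. Since $D=0$,
\begin{equation*}
\int_0^{t_1}\bigl(u-h(z_L)\bigr)dt=\int_{t_1}^Lh(z_L)\,dt=W(z_L(t_1))-W(z_L(0)).
\end{equation*}
As $L\to\infty$, we have $z_L(0)=\varphi_{L-t_1}(z_L(t_1))\to0$, and the identity becomes $\Delta(b)=0$. So $\Delta$ vanishes on an open set, and hence on $\mathbb R^N$. This proves (ii) for piecewise constant inputs. The general case follows by bounded approximation in $L^1$.
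\end{proof}

\subsection{Example}

The mass-spring-damper system of \cite[Section 4.1]{aalipour}, with the parameters used there, is
\begin{equation*}
\ddot x+1.4\dot x=\Phi(u-x),\quad y=x .
\end{equation*}
The spring force $\Phi$ is strictly increasing and locally Lipschitz, and $\Phi(z)=z+z^3$ for $|z|\le\sqrt{20}$. Assumption~\ref{ass} holds. If $Y$ is the formal output series, then $z=w-Y$ satisfies $z+z^3=1.4\omega Y'+\omega^2Y''$. Taking means,
\begin{equation*}
\av{Y-w}=\av{z^3}=1.4^3\omega^3\av{w'^3}+O(\omega^4).
\end{equation*}
Hence $k=3$ and $S^*(\lambda)\asymp\lambda^{-1/4}$.

Without a pre-filter, the storage can be bounded from below explicitly. Let $\rho=2.5$, so that the load swing equals the step height $5$ simulated in \cite{aalipour}. Let the load switch periodically, being $\rho$ for a fraction $1/35$ of each period and $-\rho$ otherwise. Its mean is $\bar r=-33/14$. As the period tends to zero, the solution converges on bounded time intervals to that of the averaged system
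\begin{equation*}
\ddot\xi+1.4\dot\xi=\bar\Phi(z),\quad\dot z=-\lambda\xi-\dot\xi,\qquad\bar\Phi(z)=\tfrac1{35}\Phi(z+2.5)+\tfrac{34}{35}\Phi(z-2.5),
\end{equation*}
where $\xi=x-\bar r$ and now $z=\lambda e_r-x$. The function $\bar\Phi$ is strictly increasing, and $\bar\Phi(3/2)=0$ because $\Phi(4)=68$ and $\Phi(-1)=-2$. For $0<\lambda<1.4$, the function
\begin{equation*}
V=\tfrac12\dot\xi^2+\lambda\xi\dot\xi+0.7\lambda\xi^2+\int_{3/2}^z\bar\Phi
\end{equation*}
is nonnegative and radially unbounded, and $\dot V=-(1.4-\lambda)\dot\xi^2$. LaSalle's theorem \cite{khalil} gives $\xi\to0$ and $z\to3/2$. So $\lambda e_r\to3/2-33/14=-6/7$ in the averaged system, and
\begin{equation*}
S(\lambda,1)\ge\frac{6}{7\lambda}.
\end{equation*}
This exceeds $500$ throughout the guaranteed range $\lambda<0.0017$.

For comparison, take the linear spring $\Phi(z)=z$. Then $u-y=\dot G$ with $G=\dot x+1.4x$. The impulse response from $u$ to $G$ is bounded in magnitude by $\exp(-0.7t)/\sqrt{0.51}$, so $\|G\|\le2.1\|u\|$. \Cref{eq:upper} gives $\|e_r\|\le4.2(2.5+\lambda\|e_r\|)$ on every bounded interval. Thus $S(\lambda,1)<11$ for the same gains. The nonlinearity of the spring raises the storage requirement more than $45$-fold.

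%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

A compensator can meet the integral constraint after every step and still require a large storage element under a fluctuating load. For smooth SISO plants with unit DC gain, exponentially stable equilibria and finite index $k$, plain feedforward needs storage of order at least $1/\lambda$, and the best linear pre-filter needs order $\lambda^{-1/(k+1)}$. A second order low-pass filter with bandwidth $\lambda^{1/3}$ attains the best exponent available without a plant model, and preserves the constraint. Among analytic plants with the stated global stability properties, the storage stays bounded only for those with a conservation law. All results concern lossless storage and a start from rest. The rates are sharp up to constant factors, and the best constants are not determined here.

\end{document}
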